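# Reverse Hoeffding–Bentkus inequalities for martingales with bounded conditional kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_n=X_1+\dots+X_n$ be a martingale whose differences have conditional variance $1$ and conditional kurtosis at most $\varkappa$. Let $T_n$ be a sum of $n$ independent standardized Bernoulli variables with kurtosis $\varkappa$ and non-positive skewness. We prove that
$$\mathbb P\{M_n>x\}\ge c_0\,\mathbb P\{T_n>x\}$$
for all $n$ and all atoms $x$ of $T_n$, with an absolute constant $c_0>0$. Neither boundedness nor exponential moments are assumed. If the conditional skewness is also at least $\gamma$, the inequality holds for Bernoulli variables of skewness $\gamma$ with the factor $c_0\varkappa^{-3}$, and the power $3$ cannot be lowered. A Poisson version covers random conditional variances with a non-random sum, under a conditional fourth moment bound. For independent summands, $\varkappa>1$, $\alpha>1$ and $n\ge n_0(\varkappa,\alpha)$, the displayed inequality holds with $c_0=1$ at every atom $x\ge\alpha\sqrt n$.

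## 1. Introduction and results

Hoeffding 1963 estimated tails of sums of bounded random variables by exponential moments of Bernoulli sums. Bentkus 2004 replaced these moments by the binomial tails themselves. If the differences of a martingale $M_n$ satisfy $X_k\le1$ and have conditional variances at most $\sigma^2$, then
$$\mathbb P\{M_n\ge x\}\le \frac{e^2}2\,\mathbb P\{T_n'\ge x\}\tag{1.1}$$
at the atoms $x$ of $T'_n$, a sum of $n$ independent centered variables with values $-\sigma^2$ and $1$. Bentkus and Juškevičius 2008 showed that the variance condition can be replaced by a lower bound on the skewness or an upper bound on the kurtosis. In their argument these quantities serve, together with $X_k\le1$, to bound the variance.

We show that the same two conditions also determine how *small* a tail can be. Once the variances are given, they imply a reverse form of (1.1), and boundedness is no longer needed.

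Let us recall what is known about lower bounds. The converse exponential inequality of Kolmogorov 1929 and its martingale version by Freedman 1975 require bounded differences and lose a factor in the exponent. For independent summands with finitely many moments, non-asymptotic bounds are due to Rozovskii 1999 and Nagaev 2002. For standardized summands, Nagaev's bound is essentially a normal tail times $\exp\{-Cx^3/n^2\}$, for $x$ up to a small multiple of $n$. The results of Grama and Haeusler 2000, Fan, Grama and Liu 2012, and Zhang and Zhou 2020 assume boundedness, at least from above, or exponential moments.

The fourth moment method (Berger 1997; He, Zhang and Zhang 2010) treats the sum as a single variable, and so gives no lower bound beyond one standard deviation. For the largest tail of a single variable with bounded kurtosis, see Li, Han, Jiang and Gao 2026. We know of no earlier lower bound under a kurtosis condition that is optimal up to a constant factor for all $n$ and throughout the tail, even for independent summands.

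Section 2 constructs a transform of binomial and Poisson survival functions, which takes the place of Chebyshev's inequality. The martingale results are proved in Section 3, and the result for independent summands in Section 4.

Throughout, $M_k=X_1+\dots+X_k$ is a martingale with respect to $(\mathcal F_k)$, with $M_0=0$. Its conditional variance, skewness and kurtosis are
$$s_k^2=\mathbb E(X_k^2\mid\mathcal F_{k-1}),\qquad g_k=\mathbb E(X_k^3\mid\mathcal F_{k-1})/s_k^3,\qquad c_k=\mathbb E(X_k^4\mid\mathcal F_{k-1})/s_k^4 .$$
Given $\gamma\in\mathbb R$, define $d,p,q$ by
$$d=\sqrt{\gamma^2+4},\qquad p+q=1,\qquad q-p=\gamma/d,$$
so that $pq=d^{-2}$. Let $B_n$ be binomial with parameters $n,p$, and write $B=B_1$. The Bernoulli variable $\varepsilon=d(B-p)$ has mean $0$, variance $1$, skewness $\gamma$ and kurtosis $1+\gamma^2$. Put $T_n=d(B_n-np)$. We write $c_0$ for a positive absolute constant.

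**Theorem 1.1.** *Assume that $s_k=1$ and $c_k\le\varkappa$ for all $k$. Let $T_n$ correspond to $\gamma=-\sqrt{\varkappa-1}$. Then, for all $n$ and all real $x$,*
$$\mathbb P\{M_n>x\}\ge c_0\,\mathbb P\{T_n\ge x+d\}.\tag{1.2}$$

At an atom $x$ of $T_n$ the probability on the right equals $\mathbb P\{T_n>x\}$, and $M_n=T_n$ is admissible. Thus (1.2) determines the smallest possible tail there up to an absolute factor. In particular, for fixed $\varkappa$ and $p<r<1$, the infimum of $\mathbb P\{M_n>nd(r-p)\}$ has the exact order
$$n^{-1/2}\,(p/r)^{nr}\,\bigl(q/(1-r)\bigr)^{n(1-r)} .$$

A better bound on the skewness improves the exponent. The kurtosis then enters only through a factor.

**Theorem 1.2.** *Assume that $s_k=1$, $g_k\ge\gamma$ and $c_k\le\varkappa$ for all $k$. Let $T_n$ correspond to $\gamma$. Then, for all $n$ and all real $x$,*
$$\mathbb P\{M_n>x\}\ge\frac{c_0}{\max\{1,\varkappa q\}^3}\,\mathbb P\{T_n\ge x+d\}.\tag{1.3}$$

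For example, if $g_k\ge0$, then $T_n$ can be taken to be the simple random walk. The next theorem admits random variances and is a reverse Bennett–Freedman inequality. Let $\Pi_\lambda$ be a Poisson variable with mean $\lambda$.

**Theorem 1.3.** *Assume that $(c_k+1)s_k^2\le1$ whenever $s_k>0$, and that $s_1^2+\dots+s_n^2=\lambda$ is non-random. Then, for all real $x$,*
$$\mathbb P\{M_n>x\}\ge c_0\,\mathbb P\{\lambda-\Pi_\lambda\ge x+1\}.\tag{1.4}$$
*If we only have $s_1^2+\dots+s_n^2\ge\lambda$ in place of equality, then (1.4) holds with $\max_{0\le k\le n}M_k$ in place of $M_n$.*

For independent summands and large $n$ the constant can be removed, from just above one standard deviation to the end of the support of $T_n$.

**Theorem 1.4.** *Let $\varkappa>1$ and $\alpha>1$, and let $T_n$ be as in Theorem 1.1. There is $n_0=n_0(\varkappa,\alpha)$ with the following property. If $n\ge n_0$ and $X_1,\dots,X_n$ are independent with $\mathbb EX_k=0$, $\mathbb EX_k^2=1$ and $\mathbb EX_k^4\le\varkappa$, then*
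$$\mathbb P\{M_n>x\}\ge\mathbb P\{T_n>x\}\tag{1.5}$$
*at every atom $x\ge\alpha\sqrt n$ of $T_n$. If $x$ is not the largest atom, equality holds only when every $X_k$ is distributed as $\varepsilon$.*

Our proofs give a very small $c_0$, which we have not optimized, and no explicit value of $n_0$.

**Remark 1.5.** The power $3$ in (1.3) cannot be lowered. For large $L$, let $X$ have mean $0$, variance $1$ and values $a,\frac12,L$, where $a=-(2L+1)/(L+2)$. Then
$$\mathbb EX^3=0,\qquad \mathbb P\{X=L\}=\frac{1+a/2}{(L-a)(L-1/2)}\asymp L^{-3},\qquad \varkappa=\mathbb EX^4\asymp L .$$
Four independent copies give $\mathbb P\{M_4>2\}\le C\varkappa^{-3}$, whereas $\mathbb P\{T_4\ge4\}=1/16$.

**Remark 1.6.** Inequality (1.4) is optimal up to $c_0$ at the points $x=\lambda-i$, $i=1,2,\dots$. Take independent centered $X_k$ with values $-a$ and $b$, where $ab=\lambda/n$, $a^2+b^2=1$ and $a>b>0$. Then $(c_k+1)s_k^2=1$, and $\mathbb P\{M_n>\lambda-i\}\to\mathbb P\{\Pi_\lambda\le i-1\}$.

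**Remark 1.7.** Theorem 1.4 fails for $\alpha<1$. Let the atoms $x$ satisfy $x/\sqrt n\to z\in[0,1)$. Take $m$ summands distributed as $-\varepsilon$ and $n-m$ distributed as $\varepsilon$. One can choose $m=n-O(1)$ so that $\theta=\lceil2pm\rceil-2pm$ is smaller than any prescribed positive number. The lattice expansion of Esseen 1945 gives
$$\mathbb P\{M_n>x\}-\mathbb P\{T_n>x\}=\frac{e^{-z^2/2}}{\sqrt{2\pi npq}}\Bigl(\theta-\frac{(p-q)(1-z^2)}3+o(1)\Bigr),$$
which is eventually negative.

## 2. A transform of binomial and Poisson survival functions

In Sections 2 and 3, $c$ and $C$ are positive absolute constants.

Let $\mathcal K$ be the class of $C^3$ functions $F$ that vanish on a left half-line and have a bounded non-decreasing third derivative. Thus
$$F(y)=\frac12\int_{-\infty}^y(y-z)^2F'''(z)\,dz=\frac16\int(y-z)_+^3\,dF'''(z).$$
Such functions are familiar from the upper bounds of Eaton 1974 and Pinelis 1998. Given the first three moments, a two-point law minimizes their expectations. This is a classical property of Gauss quadrature, see Karlin and Studden 1966. It does not directly give lower bounds for tails, since no non-zero $F\in\mathcal K$ lies below an indicator. We therefore construct a time-dependent family in $\mathcal K$ which stays bounded near the threshold.

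We treat two families of random variables together:

- (B) $\xi_t=B_m-mp$, where $t=mpq$ and $m=0,1,\dots$;
- (P) $\xi_t=t-\Pi_t$, where $t\ge0$.

In both cases $\xi_t$ is centered, is bounded from above, has variance $t$, and satisfies $\mathbb E\xi_t^6\le C(1+t)^3$. Moreover, $\xi_{t+s}$ is distributed as the sum of independent copies of $\xi_t$ and $\xi_s$.

Let $f$ be the distribution function of a sum of twelve independent variables uniform on $[0,1]$. Put $U_t(y)=\mathbb Ef(y+\xi_t)$, and define $W_t\in\mathcal K$ by
$$W_t'''(y)=\sup_{z\le y}U_t'''(z).\tag{2.1}$$

**Lemma 2.1.** *We have $W_0(y)=0$ for $y\le0$, and*

(a) $W_t(y)\ge U_t(y)\ge\mathbb P\{y+\xi_t\ge1\}/12!$;

(b) $W_{t+s}(y)\le\mathbb EW_t(y+\xi_s)$;

(c) $W_t'''(y)^{4/3}\le C(1+t)^{-2}\,W_t(y)$;

(d) $W_t(y)\le C(1+y_+)^3$.

*Proof.* The first assertion and (a) follow from (2.1), since $f=0$ on $(-\infty,0]$ and $f(1)=1/12!$. For $z\le y$ we have
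$$U_{t+s}'''(z)=\mathbb EU_t'''(z+\xi_s)\le\mathbb EW_t'''(y+\xi_s).$$
Taking the supremum over $z$ and integrating three times gives (b).

For (c) and (d) we first show that
$$U_t'''\le C(1+t)^{-3/2}\,U_t^{3/4}.\tag{2.2}$$
Let $f_0$ be the distribution function of a sum of nine uniform variables, and write $\nabla G(y)=G(y)-G(y-1)$. Then $f'''=\nabla^3f_0$. On $[0,1]$ we have $f_0=y^9/9!$ and $f=y^{12}/12!$, so $f_0^{4/3}\le12!\,f$ everywhere. For $t\le1$, (2.2) follows from $|f'''|\le8f_0$ and Jensen's inequality.

For $t>1$ we use the summation by parts formulas
$$\mathbb E\nabla G(B_m)=\mathbb E\,G(B_{m+1}-1)\frac{B_{m+1}-(m+1)p}{(m+1)pq},\qquad \mathbb E\nabla G(-\Pi_t)=\mathbb E\,G(-\Pi_t)\frac{t-\Pi_t}t .$$
Split $\xi_t$ into three independent parts, as equal as possible, and apply the relevant formula to each. This gives
$$U_t'''(y)=\mathbb E\,f_0(y+\xi')V_1V_2V_3 ,$$
where the $V_i$ are independent and $\mathbb EV_i^4\le Ct^{-2}$. The variable $\xi'$ is stochastically at most $\xi_t$, because $B_{m+1}-1$ is stochastically at most $B_m$. Hölder's inequality with exponents $4/3$ and $4$ yields (2.2).

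Since $U_t$ is non-decreasing, the right side of (2.2) also bounds $W_t'''$. This proves (c). Finally, with $\sigma^2=1+t$, the sixth moment bound gives $U_t(z)\le C(1+z_-/\sigma)^{-6}$, where $z_-=\max\{-z,0\}$. Hence
$$W_t'''(z)\le C\sigma^{-3}(1+z_-/\sigma)^{-9/2},$$
and integration against $(y-z)^2/2$ proves (d). $\square$

## 3. Proofs for martingales

*Proof of Theorem 1.1.* Pearson's inequality $g_k^2\le c_k-1$ shows that Theorem 1.2 applies with $\gamma=-\sqrt{\varkappa-1}$. For this $\gamma$ we have $p\ge1/2$ and $\varkappa=1/(pq)-3$, so $\varkappa q\le2$. $\square$

Theorems 1.2 and 1.3 require two lemmas. Recall that a divided difference $G[y_0,\dots,y_i]$ is an average of $G^{(i)}/i!$ over the convex hull of the nodes. The Hermite cubic $H$ that matches $G$ and $G'$ at $a$ and $b$ satisfies
$$G(y)-H(y)=G[a,a,b,b,y]\,(y-a)^2(y-b)^2 .\tag{3.1}$$
In particular, $H\le G$ when $G''$ is convex.

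**Lemma 3.1.** *Let $\epsilon$ be centered with two values $a<0<b$. Let $\mathbb EX=0$, $\mathbb EX^2=\mathbb E\epsilon^2$, $\mathbb EX^3\ge\mathbb E\epsilon^3$ and $\mathbb EX^4<\infty$. If $F\in\mathcal K$, $N>0$ and $N\ge8F(b)$, then*
$$\mathbb E\min\{F(X),N\}\ge\mathbb EF(\epsilon)-2N^{-1/3}F'''(b)^{4/3}\,\mathbb EX^4 .$$

*Proof.* Let $H\le F$ be the Hermite cubic at $a,b$. Its leading coefficient lies in $[0,F'''(b)/6]$, so $\mathbb EH(X)\ge\mathbb EH(\epsilon)=\mathbb EF(\epsilon)$.

For $y\le b$ we have $H(y)\le F(y)\le N$. Since $H$ touches $F$ from below at $b$, we also have $H''(b)\le F''(b)$. For $y>b$, therefore, $H$ is at most the cubic Taylor polynomial of $F$ at $b$:
$$H(y)\le\frac16\int_{z\le b}(y-z)^3dF'''(z)\le4F(b)+F'''(b)(y-b)^3\le \frac N2+F'''(b)y^3 .$$
As $(r-N/2)_+\le2N^{-1/3}r^{4/3}$ for $r\ge0$, we obtain for all $y$
$$\min\{F(y),N\}\ge H(y)-(H(y)-N)_+\ge H(y)-2N^{-1/3}F'''(b)^{4/3}y^4 .$$
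Take expectations. $\square$

**Lemma 3.2.** *Let $\epsilon$ be centered with values $-1$ and $t>0$. Then $\mathbb EF(t-\Pi_t)\le\mathbb EF(\epsilon)$ for $F\in\mathcal K$.*

*Proof.* We use the standard argument behind Bennett's and Hoeffding's bounds. The quadratic $Q$ interpolating $F$ at $-1,-1,t$ satisfies
$$F(y)-Q(y)=F[-1,-1,t,y]\,(y+1)^2(y-t)\le0\qquad\text{for }y\le t .$$
The variables $t-\Pi_t\le t$ and $\epsilon$ have the same mean and variance. Hence $\mathbb EF(t-\Pi_t)\le\mathbb EQ(\epsilon)=\mathbb EF(\epsilon)$. $\square$

*Proof of Theorems 1.2 and 1.3.* We first bring the two theorems to a common form.

For Theorem 1.2, divide $X_k$ and $x$ by $d$, so that $s_k^2=pq$. Use the family (B), and put $\epsilon_k=B-p$ and $\ell=\max\{1,\varkappa q\}$.

For Theorem 1.3, use the family (P) and put $\ell=2$. Given $\mathcal F_{k-1}$, let $\epsilon_k$ be centered with values $-1$ and $s_k^2$. Steps with $s_k=0$ change nothing below. By Pearson's inequality,
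$$g_k^2\le c_k-1\le s_k^{-2}-2\le(s_k^{-1}-s_k)^2 .$$
So $g_k$ is at least $s_k-s_k^{-1}$, which is the skewness of $\epsilon_k$.

In both cases $X_k$ and $\epsilon_k$ conditionally satisfy the moment assumptions of Lemma 3.1. Let $b_k$ be the upper value of $\epsilon_k$ and $p_k$ its probability. Then
$$b_k\le1,\qquad s_k\le1,\qquad \mathbb E(X_k^4\mid\mathcal F_{k-1})\le\ell\,p_ks_k^2 .\tag{3.2}$$

Let $t_0=s_1^2+\dots+s_n^2$, which is non-random. The remaining variance $t_k=t_0-s_1^2-\dots-s_k^2$ is $\mathcal F_{k-1}$-measurable. For a large absolute constant $C_1$, define
$$N=C_1\ell^3,\qquad Z_k=\min\{W_{t_k}(M_k-x),N\},\qquad \nu=n\wedge\min\{k\ge0:M_k\ge x+\ell\}.$$

On $\{k\le\nu\}$ apply Lemma 3.1 conditionally to $F(y)=W_{t_k}(M_{k-1}-x+y)$. Lemma 2.1(d) gives $8F(b_k)\le N$. Using Lemma 2.1(c), (3.2) and $p_kF(b_k)\le\mathbb EF(\epsilon_k)$, we get
$$\mathbb E(Z_k\mid\mathcal F_{k-1})\ge(1-e_k)\,\mathbb EF(\epsilon_k),\qquad e_k=\frac{C\,s_k^2}{C_1^{1/3}(1+t_k)^2}.$$
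Here the expectation on the right is over $\epsilon_k$ only. Since $s_k\le1$,
$$\sum_k\frac{s_k^2}{(1+t_k)^{2}}\le4\int_0^\infty\frac{dt}{(1+t)^{2}}=4 ,$$
and we choose $C_1$ so that $\sum e_k\le1/2$.

Lemma 2.1(b), together with Lemma 3.2 in case (P), gives
$$\mathbb EF(\epsilon_k)\ge W_{t_{k-1}}(M_{k-1}-x)\ge Z_{k-1}.$$
Thus $Z_k/\prod_{i\le k}(1-e_i)$, stopped at $\nu$, is a submartingale, and $Z_0\le2\,\mathbb EZ_\nu$. Since $Z_n=0$ when $M_n\le x$, Lemma 2.1(a) yields
$$\frac1{12!}\,\mathbb P\{\xi_{t_0}\ge x+1\}\le2N\bigl(\mathbb P\{\nu<n\}+\mathbb P\{M_n>x\}\bigr).\tag{3.3}$$

It remains to show that $\mathbb P\{M_n>x\}\ge c\,\mathbb P\{\nu<n\}$. Condition on $\mathcal F_\nu$ on the event $\{\nu<n\}$. The remainder $R=M_n-M_\nu$ is centered with variance $t=t_\nu$, and $R>-\ell$ implies $M_n>x$. If $t\le\ell^2/2$, Chebyshev's inequality gives $\mathbb P\{R>-\ell\}\ge1/2$. Otherwise the martingale Rosenthal inequality (Burkholder 1973) and (3.2) give
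$$\mathbb ER^4\le C\Bigl(t^2+\mathbb E\sum_{k>\nu}X_k^4\Bigr)\le C(t^2+\ell t)\le Ct^2 .$$
By Hölder's inequality,
$$\mathbb P\{R>0\}\ge\frac{(\mathbb E|R|)^2}{4t}\ge\frac{t^2}{4\,\mathbb ER^4}\ge c .$$
With (3.3), this proves (1.3) and (1.4).

For the last assertion of Theorem 1.3, consider the first step at which the accumulated variance reaches $\lambda$. Multiply that difference by the predictable factor in $[0,1]$ which makes the total exactly $\lambda$, and replace later differences by zero. The new martingale satisfies (1.4). Its final value is a convex combination of two consecutive values of $M_k$, so it is at most $\max_kM_k$. $\square$

## 4. Proof for independent summands

Now $p>q$. Put $Y_k=p+X_k/d$ and $x=d(j-np)$, where $j$ is an integer. Define
$$\tau_k=\mathbb EY_k^2(Y_k-1),\qquad\Delta=\tau_1+\dots+\tau_n .$$
The variables $Y_k$ and $B$ have the same mean and variance, so $\tau_k$ is the difference of their third central moments. The polynomial $y^2(y-1)^2$ equals $(y-p)^4+2(p-q)(y-p)^3$ plus a quadratic. Hence the kurtosis condition gives
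$$0\le\mathbb EY_k^2(Y_k-1)^2\le2(p-q)\tau_k\le2\tau_k\le C.\tag{4.1}$$
In particular, $\Delta=0$ only if every $Y_k$ is distributed as $B$.

The case $j=n$ is trivial. So if Theorem 1.4 is false, there is a sequence of examples with $n\to\infty$ and
$$np+\alpha\sqrt{npq}\le j\le n-1,\qquad\Delta>0,\qquad\mathbb P\Bigl\{\sum Y_k>j\Bigr\}\le\mathbb P\{B_n>j\}.$$
We pass to subsequences freely. Constants may depend on the sequence, but not on $n$ or $k$.

For a level $K\ge16$ to be chosen, let $Z_k=\min\{Y_k,K\}$ and $S=\sum Z_k$. We reach a contradiction by proving that, for large $n$,
$$\mathbb P\{S>j\}>\mathbb P\{B_n>j\}.\tag{4.2}$$
For $\operatorname{Re}\zeta\ge0$ write
$$\phi(\zeta)=q+pe^\zeta,\qquad \mathbb Ee^{\zeta Z_k}=\phi(\zeta)\,(1+\eta_k(\zeta)).$$
Note that $|\phi(\zeta)|\ge p-q>0$.

**Lemma 4.1.** *Let $H$ be the Hermite cubic of $G$ at $0,1$. Then*
$$\mathbb EG(Z_k)-\mathbb EG(B)=a_1G[0,1]+a_2G[0,0,1]+(\tau_k+a_3)G[0,0,1,1]+\mathbb E(G-H)(Z_k),\tag{4.3}$$
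*where $|a_i|\le8\tau_kK^{i-4}$. Moreover, with constants depending only on $p$:*

(a) *$|\mathbb EG(Z_k)-\mathbb EG(B)|\le C\tau_k\|G\|$ for $G\in C^2$, where*
$$\|G\|=|G(1)-G(0)|+\sup_{y\le K}\frac{|G''(y)|}{1+y^2};$$

(b) *$\mathbb EG(Z_k)-\mathbb EG(B)\ge-CA\tau_k$ if $G$ is $A$-Lipschitz and $G(y)+Ay^2$ is convex;*

(c) *$\eta_k(\lambda)\ge\tau_k\bigl(c\min\{\lambda^3,\lambda\}-CK^{-4}\bigr)$ for $\lambda\ge0$.*

*Proof.* Write $H$ in the Newton basis $1,\ y,\ y(y-1),\ y^2(y-1)$. Let $a_i$ be the change in the expectation of the basis polynomial of degree $i$ caused by truncation. This gives (4.3), and by (4.1),
$$|a_i|\le\mathbb E\,Y_k^i\,\mathbb I\{Y_k>K\}\le8\tau_kK^{i-4}.$$

In (a) we have $|G-H|\le C\|G\|y^2(y-1)^2$ for $y\le K$. In (b), defining $H$ by right derivatives, we have $G-H\ge-CAy^2(y-1)^2$. Both assertions now follow from (4.1) and (4.3).

For (c) take $G(y)=e^{\lambda y}$, so that $G\ge H$. With $\lambda_1=\min\{\lambda,1\}$ we have $G[0,1]\le\lambda_1e^\lambda$, $G[0,0,1]\le\lambda_1^2e^\lambda$, and
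$$G[0,0,1,1]=\lambda(e^\lambda+1)-2(e^\lambda-1)\ge c\,e^\lambda\min\{\lambda^3,\lambda\}.$$
Young's inequality bounds $\lambda_1K^{-3}+\lambda_1^2K^{-2}$ by an arbitrarily small multiple of $\lambda_1^3$ plus $CK^{-4}$. $\square$

We may assume that $j/n$ converges. If the limit is less than $1$, define $h>0$ by $n\tilde p=j$, where $\tilde p=pe^h/\phi(h)$. If the limit is $1$, put $h=1$. In either case
$$cn^{-1/2}\le h\le C,\qquad j-np\asymp hn ,$$
and we may assume that $h$ converges. Along a subsequence, one of three cases occurs.

- **I.** Either $\lim j/n<1$ and $h^3\Delta\to\infty$, or $\lim j/n=1$ and $\Delta\ge cn$.
- **II.** $\lim j/n<1$ and $h^3\Delta\le C$.
- **III.** $\lim j/n=1$ and $\Delta=o(n)$.

In Cases I and II we take $K=K_0h^{-3/4}$ with a large constant $K_0$. Then $hK\le C$, $K^{-4}=K_0^{-4}h^3$, and $\eta_k(h)\ge c\tau_kh^3$ by Lemma 4.1(c). Case II needs two more lemmas.

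**Lemma 4.2.** *With this choice of $K$, for $0\le t\le2\pi$ and $s=2\pi-t$,*
$$|1+\eta_k(h+it)|\le(1+\eta_k(h))\,e^{Chs\tau_k}.$$

*Proof.* We use symmetrization and a polynomial minorant of $1-\cos$, a device familiar from Prawitz's work on characteristic functions. The function
$$\chi(w)=\frac{1-\cos\sqrt w}w=\frac12\prod_{m\ge1}\Bigl(1-\frac w{4\pi^2m^2}\Bigr)^2$$
is non-negative, is convex and decreasing on $[0,4\pi^2]$, and vanishes at $4\pi^2$. So its tangent at $t^2$ lies below it on $[0,\infty)$. Equivalently,
$$1-\cos ty\ge Q(y):=(1-\cos t)y^2-\beta y^2(y^2-1),\qquad\beta=1-\cos t-\tfrac t2\sin t\ge0 .$$

If $s>\pi$, let $g(y)=1-\cos ty$. If $s\le\pi$, then $1-\cos t\le\beta\le Cs$, so $Q(y)\le0$ for $|y|\ge2$. In this case let $g=Q\omega$, where $0\le\omega\le1$ is a fixed smooth cutoff equal to $1$ on $[-2,2]$. In both cases
$$Q(y)\le g(y)\le1-\cos ty,\qquad |g|+|g'|+|g''|\le Cs,$$
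and the first two inequalities are equalities at $y=0,\pm1$.

Denote independent copies by primes. The differences $Y_k-Y_k'$ and $B-B'$ have equal second moments, and the fourth moment of the first is at most that of the second. Hence
$$\mathbb Eg(Y_k-Y_k')\ge\mathbb EQ(Y_k-Y_k')\ge\mathbb Eg(B-B').$$
Truncation changes the left side by at most $Cs\,\mathbb P\{Y_k>K\}\le Chs\tau_k$.

Next put
$$\Gamma(y,y')=\bigl(e^{h(y+y')}\phi(h)^{-2}-1\bigr)\,g(y-y').$$
For $y'\le K$ we have $\|\Gamma(\cdot,y')\|\le Chs(1+|y'|)$, and likewise in the other variable. Two applications of Lemma 4.1(a) give $|\mathbb E\Gamma(Z_k,Z_k')-\mathbb E\Gamma(B,B')|\le Chs\tau_k$.

Let $\psi_k=\mathbb Ee^{(h+it)Z_k}/\mathbb Ee^{hZ_k}$ and $\psi=\phi(h+it)/\phi(h)$. The preceding estimates give
$$(1+\eta_k(h))^2(1-|\psi_k|^2)=\frac{\mathbb E\,e^{h(Z_k+Z_k')}\bigl(1-\cos t(Z_k-Z_k')\bigr)}{\phi(h)^2}\ge1-|\psi|^2-Chs\tau_k .$$
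Here $0\le\eta_k(h)\le Ch\tau_k$ and $1-|\psi|^2\le Cs$. Thus $|\psi_k|^2\le|\psi|^2+Chs\tau_k$. Since $|\psi|\ge p-q$, the lemma follows. $\square$

The next lemma describes the extremal minorant of Graham and Vaaler 1981. We use it as an exponentially tilted form of the smoothing inequality of Prawitz 1972.

**Lemma 4.3.** *Let $h>0$ and $b(\zeta)=\zeta/(e^\zeta-1)$. Put*
$$\mu(t)=\frac i{2\pi}\bigl(b(h+it-2\pi i)-b(h)\bigr),\qquad m(y)=\frac1\pi\operatorname{Re}\int_0^{2\pi}\mu(t)e^{ity}\,dt .$$
*Then $m(y)\le e^{-hy}\,\mathbb I\{y>0\}$, with equality at all integers.*

*Proof.* Put $\zeta=it-2\pi i$. Replace the segment $[-2\pi i,0]$ by the horizontal rays from its endpoints, directed to the right if $y<0$ and to the left if $y>0$. In the latter case the half residue at $-h-2\pi i$ contributes $e^{-hy}$. Taking real parts, we obtain for $y\ne0$
$$e^{-hy}\,\mathbb I\{y>0\}-m(y)=\frac{\sin^2\pi y}{\pi^2}\int_0^\infty\bigl|b(h-w\operatorname{sgn}y)-b(h)\bigr|\,e^{-w|y|}\,dw ,$$
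since $b$ decreases on $\mathbb R$. Letting $y\uparrow0$ gives $m(0)=0$. $\square$

*Proof of Theorem 1.4.* We establish (4.2) in each case.

**Case I.** Put
$$L_0(\lambda)=\log\mathbb Ee^{\lambda(B_n-j)},\qquad L(\lambda)=\log\mathbb Ee^{\lambda(S-j)}=L_0(\lambda)+\sum_k\log(1+\eta_k(\lambda)).$$
All infima are over $\lambda\ge0$. Since $L_0'(0)\le-chn$ and $L_0''\le n/4$, there is $\delta>0$, independent of $K_0$, such that $L_0\ge\inf L_0+cnh^2$ on $[0,\delta h]$. By Lemma 4.1(c), for large $K_0$, the sum is at least $-CK_0^{-4}h^3\Delta$ on that interval and at least $ch^3\Delta$ beyond it. Thus, for large $K_0$,
$$\inf L\ge\inf L_0+ch^3\Delta .\tag{4.4}$$

Also $L(C_2h)>0$ for a large constant $C_2$. If $h\to0$, this follows from $L_0(\lambda)\ge cn\lambda^2-Cnh\lambda$ for $\lambda\le1$. Otherwise use, for large $\lambda$,
$$L(\lambda)\ge n\log p+\lambda(n-j)+\sum_k\log(1+c\tau_k\lambda).$$
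Here either $n-j\ge cn$, or a positive proportion of the $\tau_k$ exceed a positive constant. As $L(0)=0$ and $L'(0)<0$, the minimum of $L$ is attained at some $\lambda_*\in(0,C_2h)$.

Tilt the $Z_k$ exponentially by $\lambda_*$. The densities of the tilted laws with respect to the original ones are bounded above, and are bounded below on fixed compact sets. Hence the tilted summands have variances of order $1$ and bounded third absolute moments, and $S$ has tilted mean $j$. By the Berry–Esseen theorem, for a large constant $A$, the event $\{0<S-j\le A/h\}$ has tilted probability at least $c/(h\sqrt n)$. Therefore
$$\mathbb P\{S>j\}\ge \frac{c\,e^{\inf L}}{h\sqrt n}.$$

If $\lim j/n<1$, the tilted binomial point probabilities are $O(n^{-1/2})$, so $\mathbb P\{B_n>j\}\le Ce^{\inf L_0}/(h\sqrt n)$. If $\lim j/n=1$, we use $\mathbb P\{B_n>j\}\le e^{\inf L_0}$ and $h^3\Delta\ge cn$. In both situations (4.4) gives (4.2).

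**Case II.** Write $\tilde q=1-\tilde p$, $\sigma^2=n\tilde p\tilde q$ and $s_1=n^{-2/5}$, and put
$$\Psi(t)=(\tilde q+\tilde pe^{it})^ne^{-itj},\qquad V(s)=-\mu(2\pi-s)\,\Psi(2\pi-s).$$

*Adjusting $h$.* We first change $h$ by $O(1/n)$, so that $n\tilde p=j+a$ with $|a|\le a_0$. This does not affect the estimates above. On $[0,s_1]$,
$$-\mu(2\pi-s)=\frac{|b'(h)|}{2\pi}\,s\,(1+O(s)),\qquad\Psi(2\pi-s)=\exp\{-ias-\sigma^2s^2/2+O(ns^3)\}.$$
Consequently
$$|V(s)|\asymp se^{-\sigma^2s^2/2},\qquad\arg V(s)=-as+O(s+ns^3),\tag{4.5}$$
with constants independent of $a_0$ for large $n$. In particular, $\operatorname{Re}V\ge0$ on $[0,s_1]$. For a large fixed $a_0$, the integral of $\operatorname{Im}V$ over $[0,s_1]$ has opposite signs at $a=\pm a_0$. We choose $a$ so that
$$\int_0^{s_1}\operatorname{Im}V(s)\,ds=0.\tag{4.6}$$

Let $R(t)=\prod_k(1+\eta_k(h+it))$. By Lemma 4.3,
$$\mathbb P\{S>j\}-\mathbb P\{B_n>j\}\ge\frac{\phi(h)^ne^{-hj}}\pi\operatorname{Re}\int_0^{2\pi}\mu(t)\Psi(t)\bigl(R(t)-1\bigr)\,dt .$$
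Put $D=\Delta h^2/\sqrt n$, so that $D\ge c\Delta n^{-3/2}$. For a small constant $t_*$, we show that $[0,t_*]$ contributes at least $cD$ to the real part of the integral, and that the rest contributes at least $-o(D)$.

*The interval $[0,t_*]$.* Formulas (3.1) and (4.3) give
$$|\eta_k(\zeta)|\le C\tau_k(h+|\zeta|)^3\qquad\text{for }0\le\operatorname{Re}\zeta\le2h,\ |\zeta|\le C.\tag{4.7}$$
If $h\to0$, they also give $\eta_k(\zeta)=\tau_k(\zeta^3/6+o(h^3))$, uniformly for such $\zeta$ with $|\zeta|=O(h)$. Further,
$$\mu(t)=\frac1{e^{h+it}-1}+O(t),\qquad|\Psi(t)|\le e^{-cnt^2},\qquad|R(t)-1|\le C\Delta(h+t)^3e^{Cnt^3}.$$
For small $t_*$ the integrand is thus bounded in modulus by $C\Delta h^2(1+nt^2)e^{-cnt^2}$. We may substitute $t=w/\sigma$ and use dominated convergence. We have $\Psi(w/\sigma)\to e^{-w^2/2}$, and we may assume that $h\sigma\to z\in[\alpha,\infty]$.

If $z<\infty$, the contribution is
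$$\frac\Delta{6\sigma^3}\Bigl(\int_0^\infty(z^2-w^2)e^{-w^2/2}dw+o(1)\Bigr)=\frac\Delta{6\sigma^3}\Bigl(\sqrt{\frac\pi2}\,(z^2-1)+o(1)\Bigr)\ge cD .$$
If $z=\infty$, then $t=o(h)$ for fixed $w$, and $\mu(t)\sim1/(e^h-1)$. Cauchy's estimate and (4.7) give $R(t)-R(0)=o(\Delta h^3)$, while $R(0)-1\asymp\Delta h^3$. The contribution is again at least $cD$.

*The interval $[t_*,2\pi]$.* Put $r(s)=R(2\pi-s)/R(0)$, and write $R-1=R(0)(r-1)+(R(0)-1)$. For $0\le s\le2\pi-t_*$ we have
$$|\mu(2\pi-s)|\le Cs,\qquad|\Psi(2\pi-s)|\le e^{-cns^2}.$$
So the term $R(0)-1$ contributes $O(\Delta h^3/n)=o(D)$. As $1\le R(0)\le C$, it remains to prove that
$$\operatorname{Re}\int_0^{2\pi-t_*}V(s)\bigl(1-r(s)\bigr)\,ds\ge-o(D).\tag{4.8}$$
By Lemma 4.2, the product $r(s)$ and all its subproducts have modulus at most $e^{Chs\Delta}$.

Suppose first that $h\Delta>\sqrt n$. Since $\Psi(t)R(t)/R(0)$ is a characteristic function,
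$$|V(s)r(s)|\le Cs\min\{1,e^{-cns^2+Chs\Delta}\}.$$
The integral in (4.8) is therefore $O\bigl((h\Delta/n)^2+1/n\bigr)=O(h^2\Delta/n)=o(D)$.

Suppose now that $h\Delta\le\sqrt n$. Lemma 4.1(a) gives $|\eta_k(h+it)|+|\eta_k'(h+it)|\le C\tau_k$. Hence
$$|r(s)-1|\le C\Delta e^{Cs\sqrt n},\qquad|r(s)-r(0)|\le Cs\Delta e^{Cs\sqrt n}.$$
The range $s\ge s_1$ contributes $O(\Delta e^{-cn^{1/5}})=o(D)$. By (4.6), the range $[0,s_1]$ contributes
$$\int_0^{s_1}\operatorname{Re}V\cdot(1-\operatorname{Re}r)\,ds+\int_0^{s_1}\operatorname{Im}V\cdot\operatorname{Im}\bigl(r(s)-r(0)\bigr)\,ds .$$
In the first integral, $\operatorname{Re}V\ge0$ and $1-\operatorname{Re}r\ge1-e^{Chs\Delta}$, so it is at least $-Ch\Delta n^{-3/2}$. The second is $O(\Delta n^{-2})$ by (4.5). Both errors are $o(D)$, which proves (4.8).

**Case III.** Now $K$ is a large fixed integer. Order the summands so that $\tau_1\le\dots\le\tau_n$. We use the first few to smooth the indicator, and then replace the others one at a time.

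*Smoothing.* Let $\rho(y)=1-(1-y_+)_+^2$. It lies between $\min\{y_+,1\}$ and $\mathbb I\{y>0\}$, and it satisfies the conditions of Lemma 4.1(b). For an integer $l$, put $\bar\rho(y)=\mathbb E\rho(y+B_l-l)$. At integers $i$ we have $\bar\rho(i)=\mathbb P\{l-B_l<i\}$, and $\bar\rho$ dominates the linear interpolation of these values.

Let $J=2K+2$, and define
$$F(y)=\sum_{i=1}^J\beta_i\bigl(y-i+\tfrac12\bigr)_+^3$$
by the conditions $F(i)=\bar\rho(i)$, $i=1,\dots,J$. As $l\to\infty$, we have $\bar\rho(i+1)/\bar\rho(i)\to\infty$ for each $i\ge1$. So $\beta_i\sim8\bar\rho(i)$ and $F'(J)=O(\bar\rho(J))$. Fix $l$ so large that all $\beta_i$ are positive and
$$F'(J)\le\bar\rho\,'(J+)=2\bigl(\bar\rho(J+1)-\bar\rho(J)\bigr).$$

Let $G=F$ on $(-\infty,J]$ and $G=\bar\rho$ on $[J,\infty)$. Then $G$ is non-decreasing and satisfies the conditions of Lemma 4.1(b). By convexity of $F$ we have $G\le\bar\rho$, with equality at the integers.

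Applying Lemma 4.1(b) to $\rho$ and the first $l$ summands, we get for all $y$
$$\mathbb P\{y+Z_1+\dots+Z_l>l\}\ge(\bar\rho(y)-C\Delta/n)_+\ge(1-C\Delta/n)\,G(y).\tag{4.9}$$
The second inequality holds because $G(y)=0$ for $y\le\frac12$, while $\bar\rho(y)\ge p^l/2$ for $y\ge\frac12$.

*One replacement.* We claim that, for all $w$,
$$\mathbb EG(w+Z_k)-\mathbb EG(w+B)\ge\tau_k\bigl(c\,G(w+1)-C\,\mathbb I\{w>K+2\}\bigr).\tag{4.10}$$
For $w>K+2$ this follows from Lemma 4.1(b) and $G\le1$. For $w\le K+2$ all the arguments of $G$ are at most $J$, so it suffices to treat $P(y)=(y+\theta)_+^3$ with $\theta\le K+2$. Direct calculation gives
$$P[0,1]\le3(K+3)^2P[0,0,1,1],\qquad P[0,0,1]\le3(K+3)P[0,0,1,1],$$
and $P(1)\le(K+3)^3P[0,0,1,1]$. For large $K$, formula (4.3) therefore yields
$$\mathbb EP(Z_k)-\mathbb EP(B)\ge\tfrac12\tau_kP[0,0,1,1]\ge c\,\tau_kP(1),$$
which proves (4.10).

*The error term.* For $l<k\le n$ put
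$$\Sigma_k=l-j+Z_{l+1}+\dots+Z_{k-1}+B_{n-k},$$
with independent terms. We show that, uniformly in $k$,
$$\mathbb P\{\Sigma_k>K+2\}\le o(1)\,\mathbb P\{\Sigma_k>0\}+o(p^n).\tag{4.11}$$
Write $\Sigma_k=l-j+\sum\zeta_i$, where the $n-l-1$ summands $\zeta_i\le K$ are independent, and each is either one of the $Z$'s or a copy of $B$. Let $E_i=\{|\zeta_i|\le\frac12\}$, and let $N$ count the events $E_i$ that occur. Lemma 4.1(a), applied to a smooth bump, gives $\sum\mathbb P(E_i)\ge qn/2$ for large $n$. By independence,
$$\mathbb P(E_i)\,\mathbb P\{\Sigma_k>K+2\}\le\mathbb P\{E_i,\ \Sigma_k-\zeta_i>2\}\le\mathbb P\{E_i,\ \Sigma_k>0\}.$$
Summing over $i$, we obtain
$$\mathbb P\{\Sigma_k>K+2\}\le\frac2{qn}\,\mathbb E\,N\,\mathbb I\{\Sigma_k>0\}.$$
On $\{\Sigma_k>0\}$ we have
$$N/2\le\sum(1-\zeta_i)_+\le n-j+\sum(\zeta_i-1)_+ .$$
The terms of the last sum lie in $[0,K]$, and by (4.1) its mean is at most $\sqrt{2n\Delta}=o(n)$. For fixed $\delta,\lambda>0$, it exceeds $\delta n$ with probability at most $\exp\{-\lambda\delta n+e^{\lambda K}o(n)\}$. For large $\lambda$ this is $o(p^n)$. Since $n-j=o(n)$ and $\delta$ is arbitrary, (4.11) follows.

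*Conclusion.* Put $A_k=\mathbb EG(\Sigma_k+Z_k)$ for $k>l$, and $A_l=\mathbb P\{B_n>j\}\ge p^n$. Since $G=\bar\rho$ at the integers, $A_{k-1}=\mathbb EG(\Sigma_k+B)$ for every $k>l$. Also
$$\mathbb EG(\Sigma_k+1)\ge\max\bigl\{A_{k-1},\ p^l\,\mathbb P\{\Sigma_k>0\}\bigr\}.$$
By (4.10), (4.11) and induction, $A_k\ge(1+c\tau_k)A_{k-1}\ge p^n$ for all $k>l$, once $n$ is large. As $\sum_{k>l}\tau_k\ge\Delta/2$, inequality (4.9) gives
$$\mathbb P\{S>j\}\ge(1-C\Delta/n)(1+c\Delta/2)\,\mathbb P\{B_n>j\}>\mathbb P\{B_n>j\},$$
because $0<\Delta=o(n)$. Thus (4.2) holds in all three cases. $\square$
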